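\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hs}[1]{\|#1\|_{\cL_2}}
\newcommand{\nuc}[1]{\|#1\|_{\cL_1}}
\newcommand{\rms}[1]{\|#1\|_{L^2(\Omega,\cL_2)}}

\title[Minimax Limits of Pointwise Spatial Sampling]{Minimax Limits of Pointwise Spatial Sampling for Noise Covariance Kernels in Parabolic SPDEs}
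\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{60H15, 62C20, 62G05, 62G10}
\keywords{Stochastic partial differential equations, noise covariance estimation, minimax lower bounds, sensor placement, realized covariation}

\begin{document}

\begin{abstract}
We determine how accurately the noise covariance $Q$ of a linear parabolic SPDE in dimension $d\in\{2,3\}$, started at zero, can be estimated from $N$ sensors read with time step $\Delta$ over a fixed horizon. The operator $A$ is unknown, self-adjoint and satisfies an elliptic regularity bound, and $A^{\gamma/2}Q$ lies in a Hilbert--Schmidt ball, where $\gamma>d/2$. For $\gamma<d$, the minimax Hilbert--Schmidt rate over all estimators and all deterministic placements of point sensors is $\Delta^{1/2}+N^{-1/(d+1-\gamma)}$. With local averages or randomly shifted points, the spatial term improves polynomially to $N^{-\gamma/d}$. The gap is a factor $\sqrt{\log N}$ at $\gamma=d$ and disappears for $\gamma>d$. For well-separated sensors, the loss persists when $A$ is a known differential operator with smooth coefficients, and it limits the power of goodness-of-fit tests. A subsampled and projected realized covariation attains all these rates. It is asymptotically normal whenever the spatial term is $o(\Delta^{1/2})$.
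\end{abstract}
\maketitle

\section{Introduction and preliminaries}
\subsection{Introduction}
Spatiotemporal data usually come from finitely many instruments. Reading an instrument more often is cheap, while installing another one is not. When the data are modeled by a stochastic partial differential equation (SPDE) with spatially colored noise, one would like to know how many instruments are needed to learn the noise covariance as well as the time step allows. In this article we answer this question in the minimax sense for a scale of regularity classes.

On a bounded polygonal or polyhedral Lipschitz domain $\cD\subset\R^d$, $d\in\{2,3\}$, we study
\begin{equation}\label{eq:spde}
\dd X_t+AX_t\dd t=\dd W_t,\qquad X_0=0,\quad t\in[0,1].
\end{equation}
The state space is $H=L^2(\cD)$, the operator $A$ is self-adjoint and elliptic, and $W$ is a Wiener process with trace-class covariance $Q$.

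Petersson and Schroers \cite{PS} estimate $Q$, without knowing $A$, by a realized covariation. Their basic condition is that $A^{\gamma/2}Q$ be Hilbert--Schmidt. With full spatial observations at time step $\Delta$ and $\gamma\ge1$, they obtain the rate $\Delta^{1/2}$, a central limit theorem and goodness-of-fit tests. For pointwise data they impose further conditions on $Q$ and give sufficient couplings between the mesh size and $\Delta$. Their lower bound concerns the temporal bias of this one estimator. This leaves open whether the further conditions are needed, and how coarse the mesh may be for any method.

We settle both questions for $\gamma>d/2$, the range in which the basic condition already makes $Q$ trace class. Over the class of pairs $(A,Q)$ in Assumption~\ref{ass:class}, the best root mean square error attainable with $N$ deterministically placed point sensors is of order
\begin{equation}\label{eq:rho}
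\Delta^{1/2}+\rho_N,\qquad
\rho_N:=\begin{cases}
N^{-1/(d+1-\gamma)},& d/2<\gamma<d,\\
N^{-1}\sqrt{\log N},&\gamma=d,\\
N^{-\gamma/d},&\gamma>d.
\end{cases}
\end{equation}
The term $\rho_N$ remains even if the sensors record continuously in time. With $N$ local averages, or $N$ randomly shifted points, the optimal order is instead $\Delta^{1/2}+N^{-\gamma/d}$. For example, if $d=3$ and $\gamma=2$, the rate $\Delta^{1/2}$ takes of order $\Delta^{-1}$ fixed point sensors, but only $\Delta^{-3/4}$ sensors of either other kind.

The new exponent has a simple origin. Put a bump of width $1/K$ on each sensor, with a height that matches a fixed smooth function $g$ there, and let $v$ be the sum of the bumps. Moving an amount $\delta$ of noise variance from $g$ to $v$ changes $Q$ by about $\delta$, but does not change the quadratic covariation at the sensors. The bumps decay within time $K^{-2}$, so only about $K^2$ temporal frequencies are affected, and the change cannot be detected if $\delta K$ is small. The regularity condition permits $\delta\approx K^{d-\gamma}/N$. The two constraints meet at $K=N^{1/(d+1-\gamma)}$.

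Our bound for arbitrary placements uses an operator $A$ adapted to the sensors. The effect does not depend on this device. For well-separated sensors and $\gamma\le d$, we prove the same bound when $A$ is a known differential operator with smooth coefficients on some ball. That bound holds around every covariance in the interior of the class that dominates a multiple of a negative power of $A$, and so it also applies to goodness-of-fit tests.

To our knowledge these rates are new. Global estimation of $Q$ goes back to \cite{BSV22,BSV24}, where the semigroup is known. Lower bounds for parameters of SPDEs are given in \cite{HT21} for space-time grids, in \cite{ATW24} for local measurements and in \cite{PR25} for noisy observations. Like these works, we compare Gaussian laws through their covariances. For independent curves on a common design, the discretization term in \cite{CY11,BH24} is the usual approximation rate, and its lower bound rests on functions that vanish at the design points. That is the analogue of our term $N^{-\gamma/d}$. Our bumps instead peak at the sensors and act like microstructure noise. The remedy of sampling sparsely in time is borrowed from that literature \cite{ZMA05,BR08}. For white or fractional microstructure noise, sparse sampling can be improved upon \cite{ZMA05,GJ01,CDM22}, whereas here it is rate optimal. Random shifts of interpolation nodes are taken from randomized approximation theory \cite{H09}.

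Section~\ref{sec:sampling} describes the sampling schemes, Section~\ref{sec:theory} contains the rates and the central limit theorem, and Section~\ref{sec:tests} treats tests. Point values are constructed in Appendix~\ref{app:point}, and the proofs are in Appendix~\ref{app:proofs}.

\subsection{Preliminaries and notation}
We write $\|\cdot\|$ for the norm of $H$ and for the operator norm, and $\hs{\cdot}$ and $\nuc{\cdot}$ for the Hilbert--Schmidt and trace norms. We set $(u\otimes v)f=\langle v,f\rangle u$ and $u^{\otimes2}=u\otimes u$. The Sobolev spaces on $\cD$ are $H^s$, and $\dot H^s$ is the domain of $A^{s/2}$. The eigenpairs of $A$ are $(\lambda_j,e_j)$, in increasing order. We put $S(t)=e^{-tA}$ and $M_{jk}=\langle Me_k,e_j\rangle$ for an operator $M$. The solution of \eqref{eq:spde} is $X_t=\int_0^tS(t-s)\dd W_s$.

Throughout, we fix $\gamma>d/2$, an integer $r\ge\gamma$ and a radius $R>0$. In particular $\gamma>1$ and $r\ge2$. We take $\Delta\le1/2$ and $N$ larger than a constant. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $\cD,\gamma,r,R$ and the reference objects of the next section.

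\section{Sampling setting}\label{sec:sampling}
Let $(\cT_h)_{h\in(0,1]}$ be a non-degenerate family of triangulations of $\cD$ whose simplices have diameter $\asymp h$. Each simplex is an affine image of a reference simplex $\hat T$. Let $\cP$ be the space of polynomials of degree at most $r-1$. The sensors are read at the times $i\Delta\le1$, and an operator $O$ turns the readings into a piecewise polynomial. Constructions on $\hat T$ are transported to every simplex of $\cT_h$.

\begin{enumerate}[label=(\Alph*)]
\item (Fixed points) We observe $X_{i\Delta}(x)$ for $x$ in a deterministic set $\cX\subset\bar\cD$ of at most $N$ points. For our estimator, $\cX$ consists of the Lagrange nodes of degree $r-1$ of $\cT_h$, and $O=I_h$ is the Lagrange interpolant.
\item (Local averages) We cut $\hat T$ into simplices so small that no nonzero element of $\cP$ has mean zero on all of them. We observe the means of $X_{i\Delta}$ over these cells. On each simplex of $\cT_h$, $O$ fits an element of $\cP$ to the means by least squares.
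\item (Randomly shifted points) We fix points in the interior of $\hat T$ that are unisolvent for $\cP$ and translate them by a common vector $U$. This vector is uniform on a ball about $0$ that is small enough to keep the points in $\hat T$. It is drawn once, independently of $W$, and is known. We observe $X_{i\Delta}$ at the shifted points, and $O$ interpolates on each simplex.
\end{enumerate}
In each scheme we choose $h\asymp N^{-1/d}$ such that at most $N$ sensors are used. For $r=2$, the operator $I_h$ is the piecewise linear interpolant used in \cite{PS}. The schemes differ only in the last property below, where $\E_U$ is the expectation over $U$ and is void outside scheme (C).

\begin{lemma}\label{lem:obs}
In all three schemes, for $f\in H^r$, $\theta\in(0,1]$ and every value of $U$,
\begin{equation}\label{eq:obs}
\|(O-I)f\|\lesssim h^r\|f\|_{H^r},\qquad
\|Of\|\lesssim\theta^{-d/2}\big(\|f\|+(\theta h)^r\|f\|_{H^r}\big).
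\end{equation}
In schemes \textup{(B)} and \textup{(C)}, moreover, $\E_U\|Of\|^2\lesssim\|f\|^2$.
\end{lemma}

\section{Asymptotic theory}\label{sec:theory}
\subsection{Regularity conditions}
The following assumption defines our parameter class.

\begin{assumption}\label{ass:class}
The operator $A$ is self-adjoint and positive definite, $\dot H^r\subset H^r$, the operator $Q$ is self-adjoint and nonnegative, and
\begin{equation}\label{eq:class}
\|f\|_{H^r}\le R\|A^{r/2}f\|\quad(f\in\dot H^r),\qquad \hs{A^{\gamma/2}Q}\le R.
\end{equation}
We denote the set of these pairs $(A,Q)$ by $\Theta$.
\end{assumption}

For $r=2$ these are uniform versions of Assumptions 4(C) and 2(A) of \cite{PS}. They imply that $A$ has a compact inverse, that $Q$ is trace class (Lemma~\ref{lem:blocks}) and that $X_t(x)$ is well defined (Appendix~\ref{app:point}). The next assumption is used only for the lower bounds with a known operator.

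\begin{assumption}\label{ass:local}
The pair $(A,Q_0)\in\Theta$, an open ball $\cB$ with $\bar\cB\subset\cD$, and constants $c_0,\sigma>0$ are fixed, and the following hold.
\begin{enumerate}[label=(\Alph*)]
\item $C_c^\infty(\cB)\subset\dot H^2$, and on $C_c^\infty(\cB)$ we have
\[A=-\sum_{p,q}a_{pq}\partial_p\partial_q+\sum_pa_p\partial_p+a_0,\]
with real coefficients in $C^\infty(\bar\cB)$ and $(a_{pq})$ symmetric and positive definite.
\item $\hs{A^{\gamma/2}Q_0}<R$ and $Q_0\succeq c_0A^{-\sigma}$.
\item The points of $\cX\cap\cB$ have mutual distances at least $c_0N^{-1/d}$.
\end{enumerate}
\end{assumption}

\begin{example}
Let $A$ be one minus the Dirichlet or Neumann Laplacian on a cube. By reflection, $\dot H^r\hookrightarrow H^r$ for every $r$. For large $R$, parts (A) and (B) hold for $Q_0=A^{-\sigma}$ with $\sigma>\gamma/2+d/4$. Part (C) holds for the nodes of $\cT_h$, with $c_0$ small.
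\end{example}

\subsection{Convergence rates}
Let $\rho=\rho_N$ in scheme (A) and $\rho=N^{-\gamma/d}$ in schemes (B) and (C). Put
\[\tau=\Delta\lceil\rho^2/\Delta\rceil,\qquad n=\lfloor1/\tau\rfloor,\qquad \ell=\rho^{1/\gamma},\]
and let $\Pi$ be the orthogonal projection in $H$ onto the range of $I_\ell$. Our estimator is
\begin{equation}\label{eq:est}
\hat Q:=\frac1{n\tau}\sum_{i=1}^n\big(\Pi OX_{i\tau}-\Pi OX_{(i-1)\tau}\big)^{\otimes2}.
\end{equation}
It uses $\gamma$, but not $A$. The lag $\tau$ limits the bias caused by noise at scales finer than the mesh, and $\Pi$ limits the variance caused by that noise.

\begin{theorem}[Fixed points]\label{thm:fixed}
With $\rho_N$ as in \eqref{eq:rho},
\[\inf_{|\cX|\le N}\ \inf_{\tilde Q}\ \sup_{(A,Q)\in\Theta}\rms{\tilde Q-Q}\asymp\Delta^{1/2}+\rho_N,\]
where $\tilde Q$ ranges over all estimators based on $X_{i\Delta}(x)$, $x\in\cX$, $i\Delta\le1$. The order is attained by $\hat Q$ in scheme \textup{(A)}. If $\tilde Q$ may use the whole paths $(X_t(x))_{t\in[0,1],x\in\cX}$, the left-hand side is still $\gtrsim\rho_N$.
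\end{theorem}

\begin{theorem}[Local averages and randomly shifted points]\label{thm:other}
In schemes \textup{(B)} and \textup{(C)},
\[\sup_{(A,Q)\in\Theta}\rms{\hat Q-Q}\lesssim\Delta^{1/2}+N^{-\gamma/d}.\]
Conversely, take any $N$ sensors, each recording a point value or a spatial average at the times $i\Delta$, placed once, either deterministically or at random independently of $W$. Then the maximal risk over $\Theta$ of every estimator is $\gtrsim\Delta^{1/2}+N^{-\gamma/d}$.
\end{theorem}

For $d/2<\gamma<d$, the two spatial exponents differ by
\begin{equation}\label{eq:gap}
\frac\gamma d-\frac1{d+1-\gamma}=\frac{(\gamma-1)(d-\gamma)}{d(d+1-\gamma)}>0.
\end{equation}
In this range, the rate $\Delta^{1/2}$ is attainable over $\Theta$ with fixed points if and only if $N\gtrsim\Delta^{-(d+1-\gamma)/2}$, that is, $h\lesssim\Delta^{(d+1-\gamma)/(2d)}$. The next theorem shows that, for separated sensors, knowing $A$ does not relax this requirement.

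\begin{theorem}[Known differential operator]\label{thm:known}
Let $d/2<\gamma\le d$ and let Assumption~\ref{ass:local} hold. For each $\varepsilon>0$ there are $c>0$ and $N_0$, depending on the objects fixed there but not on $\cX$, with the following property. If $N\ge N_0$ and $|\cX|\le N$, there is $Q_1$ such that
\[(A,Q_1)\in\Theta,\qquad\hs{Q_1-Q_0}\ge c\rho_N,\]
and the laws of $(X_t(x))_{t\in[0,1],x\in\cX}$ under $(A,Q_0)$ and $(A,Q_1)$ have total variation distance at most $\varepsilon$. With time step $\Delta$, the maximal risk of every estimator over $\{Q:(A,Q)\in\Theta\}$ is at least a positive constant times $\Delta^{1/2}+\rho_N$.
\end{theorem}

\begin{remark}[Comparison with \cite{PS}]
The pointwise results of \cite{PS} require that $A^{(\beta+d-1+\epsilon)/4}Q^{1/2}$ be bounded for some $\beta\ge0$ and $\epsilon>0$. They give the rate $\Delta^{\min(\gamma,\beta,1)/2}$, and the central limit theorem needs $\beta\ge1$. By \eqref{eq:Qbound} below, this condition holds on $\Theta$ for $\beta<\gamma+1-d$. The covariances $R\lambda_j^{-\gamma/2}e_j^{\otimes2}$ show that no larger $\beta$ is available uniformly. On $\Theta$, those results therefore give a rate slower than $\Delta^{1/2}$ when $d-1<\gamma\le d$, and do not apply when $\gamma\le d-1$. Theorem~\ref{thm:fixed} gives $\Delta^{1/2}$ in both cases, on the coarsest possible mesh.
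\end{remark}

\begin{remark}[Scope]
These are worst-case statements, and a particular $Q$ may be estimated well on a coarser mesh. We do not treat $\gamma\le d/2$ or nonzero initial values. We also leave open whether tightly clustered sensors can beat $\rho_N$ when $A$ is a known differential operator.
\end{remark}

\subsection{Asymptotic normality}
Once the spatial term is negligible, $\hat Q$ has the same limit as the realized covariation of fully observed data.

\begin{theorem}\label{thm:clt}
Fix $(A,Q)\in\Theta$ and one of the three schemes. If $\Delta\to0$ and $N\to\infty$ with $\rho=o(\Delta^{1/2})$, then
\[\Delta^{-1/2}(\hat Q-Q)\overset{d}{\longrightarrow}\mathcal N(0,\Gamma),\qquad\Gamma M:=Q(M+M^*)Q,\]
in the space of Hilbert--Schmidt operators.
\end{theorem}

\section{Goodness-of-fit tests for the noise covariance}\label{sec:tests}
We now test $H_0:Q=Q_0$ from fixed point sensors. Write $\omega=\Delta^{1/2}+\rho_N$, and let $\hat Q$ be computed in scheme (A).

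\begin{theorem}\label{thm:test}\leavevmode
\begin{enumerate}[label=\textup{(\Alph*)}]
\item For $\alpha\in(0,1)$ there is $C_\alpha$ such that the test rejecting when $\hs{\hat Q-Q_0}>C_\alpha\omega$ has level $\alpha$ at every $(A,Q_0)\in\Theta$. Its power is at least $1-\alpha$ at every $(A,Q)\in\Theta$ with $\hs{Q-Q_0}>2C_\alpha\omega$.
\item If $(A,Q_0)\in\Theta$, $\Delta\to0$ and $\rho_N=o(\Delta^{1/2})$, then under $H_0$
\[\Delta^{-1}\hs{\hat Q-Q_0}^2\overset{d}{\longrightarrow}\sum_{j\le i}2\mu_i\mu_j\zeta_{ij}^2,\]
where the $\mu_i$ are the eigenvalues of $Q_0$ and the $\zeta_{ij}$ are independent standard normal variables.
\item In the setting of Theorem~\ref{thm:known}, for each $\varepsilon>0$ there is $c>0$ such that, for all large $N$ and all $\Delta$, some $(A,Q_1)\in\Theta$ with $\hs{Q_1-Q_0}\ge c\omega$ has the following property. Every test of level $\alpha$ at $(A,Q_0)$ has power at most $\alpha+\varepsilon$ at $(A,Q_1)$.
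\end{enumerate}
\end{theorem}

Part (B) justifies the critical values of \cite[Section 5.1]{PS} for $\hat Q$ throughout $\Theta$. By (A) and (C), $\omega$ is the minimax separation rate under the hypotheses of (C), whether or not $A$ is known.

\appendix

\section{Pointwise evaluation of the SPDE}\label{app:point}
We construct point values as in \cite[Appendix A]{PS}. Let $(A,Q)\in\Theta$. Interpolation gives $\dot H^s\hookrightarrow H^s$ for $0\le s\le r$. By the Sobolev embedding, $\sum_j\lambda_j^{-s}e_j(x)^2<\infty$ for $s>d/2$ and $x\in\bar\cD$. Define
\[\varphi_{t,x}(s)=\mathbf 1_{\{s<t\}}\sum_je^{-\lambda_j(t-s)}e_j(x)e_j,\]
so that $\langle f,\varphi_{t,x}(s)\rangle=(S(t-s)f)(x)$ for $s<t$ and $f\in H$. As $Q$ is symmetric, $\sum_{j,k}(\lambda_j\lambda_k)^{\gamma/2}Q_{jk}^2\le R^2$, and therefore
\begin{equation}\label{eq:Qbound}
Q\preceq RA^{-\gamma/2}.
\end{equation}
Since $1+\gamma/2>d/2$, it follows that
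\[\int_0^1\|Q^{1/2}\varphi_{t,x}(s)\|^2\dd s\le R\sum_j\lambda_j^{-1-\gamma/2}e_j(x)^2<\infty.\]
Thus $X_t(x):=\int_0^1\langle\varphi_{t,x}(s),\mathrm dW_s\rangle$ is a centered Gaussian variable. It is the $L^2(\Omega)$-limit of $\sum_{j\le J}\langle X_t,e_j\rangle e_j(x)$ as $J\to\infty$, and
\begin{equation}\label{eq:cov}
\E[X_t(x)X_{t'}(x')]=\int_0^1\langle Q\varphi_{t,x}(s),\varphi_{t',x'}(s)\rangle\dd s.
\end{equation}
Laws of paths are taken on the cylinder $\sigma$-algebra. Their total variation distance is then the supremum of the distances between their finite-dimensional marginals.

\section{Proofs}\label{app:proofs}
\subsection{Proofs of Section \ref{sec:sampling}}
\begin{proof}[Proof of Lemma~\ref{lem:obs}]
On $\hat T$, each $O$ maps $C(\hat T)$ boundedly into $\cP$, uniformly in $U$, and reproduces $\cP$. The first bound follows from the Bramble--Hilbert lemma and scaling \cite[Chapter 4]{BS08}.

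For $x\in\hat T$, the simplex $x+\theta(\hat T-x)$ lies in $\hat T$ and is a translate of $\theta\hat T$. The Sobolev embedding on this simplex gives
\[|f(x)|\lesssim\theta^{-d/2}\big(\|f\|_{L^2(\hat T)}+\theta^r|f|_{H^r(\hat T)}\big).\]
Scaling and summing over $\cT_h$ yields the second bound.

Finally, $\|Of\|^2_{L^2(\hat T)}$ is at most a constant times the sum of the squared readings. Each squared reading has expectation $\lesssim\|f\|^2_{L^2(\hat T)}$. In (B) this is Jensen's inequality, and in (C) it holds because $U$ has a bounded density. Scale and sum again.
\end{proof}

Let $\cE=O-I$. Let $P_0$ be the spectral projection of $A$ for $[0,h^{-2}]$ and, for $k\ge1$, let $P_k$ be the one for $(4^{k-1}h^{-2},4^kh^{-2}]$.

\begin{lemma}\label{lem:blocks}
Uniformly over $\Theta$, $h$ and $U$,
\[\|\cE P_k\|\lesssim2^{kd/2},\qquad\|\cE A^{-\gamma/2}\|\lesssim h^\gamma,\qquad\lambda_j\gtrsim j^{2/d}.\]
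In particular, $\hs{A^{-\gamma/2}}\lesssim1$ and $\tr Q\lesssim1$.
\end{lemma}
\begin{proof}
We have $\|P_kf\|_{H^r}\le R(2^k/h)^r\|f\|$, so the first bound is \eqref{eq:obs} with $\theta=2^{-k}$. Next, $\|\cE P_0A^{-\gamma/2}\|\lesssim h^r\|A^{(r-\gamma)/2}P_0\|\le h^\gamma$. The other blocks contribute $\lesssim h^\gamma\sum_k2^{k(d/2-\gamma)}\lesssim h^\gamma$. Finally, $\|(I-I_h)A^{-r/2}\|\lesssim h^r$ and $I_h$ has rank at most $Ch^{-d}$. Hence $\lambda_j\gtrsim h^{-2}$ for $j>Ch^{-d}$. Together with $\lambda_1\ge R^{-2/r}$, this gives the third bound.
\end{proof}

\subsection{Proofs of the upper bounds in Section \ref{sec:theory}}
In this subsection we assume that only finitely many $Q_{jk}$ are nonzero, so that all operators act on a finite-dimensional space of continuous functions. No constant depends on its dimension. Proposition~\ref{prop:key} then extends to all of $\Theta$ by truncating $X$ in the eigenbasis and applying Appendix~\ref{app:point} and Fatou's lemma.

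Let $D_i=X_{i\tau}-X_{(i-1)\tau}$. Call an operator $M$ \emph{dominated} if
\[|M_{jk}|\le|Q_{jk}|\min\Big(1,\frac1{\tau\max(\lambda_j,\lambda_k)}\Big)\quad\text{for all }j,k.\]
Then $M^*$ is dominated too, $\hs{A^{\gamma/2}M}\le R$, and $\nuc M\lesssim1$ by Lemma~\ref{lem:blocks}.

\begin{lemma}\label{lem:incr}
For all $i,i'$ we have $\E[D_i\otimes D_{i'}]=2\tau(1+|i-i'|)^{-1}M^{ii'}$ with $M^{ii'}$ dominated. Moreover, $\hs{\tau^{-1}\E[D_i^{\otimes2}]-Q}\lesssim\tau^{1/2}$.
\end{lemma}
\begin{proof}
Fix $j,k$ and put $x=e^{-\lambda_j\tau}$, $y=e^{-\lambda_k\tau}$ and $s=\lambda_j+\lambda_k$. The $(j,k)$ entry of $\E[X_{i\tau}^{\otimes2}]$ is $Q_{jk}c_i$, where $c_i=(1-(xy)^i)/s$. By the Markov property, the entry of $\E[D_i^{\otimes2}]$ is $Q_{jk}m$ with $m=c_1+(1-x)(1-y)c_{i-1}$. Hence
\[\frac{1-e^{-s\tau}}s\le m\le\frac{2-x-y}s\le\min(\tau,2/s).\]
This proves the first claim for $i=i'$. It also gives $0\le1-m/\tau\le\min(1,s\tau/2)\le(s\tau/2)^{1/2}$, and the second claim follows because $\gamma\ge1$.

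For $i>i'$, the entry of $\E[D_i\otimes D_{i'}]$ is $-Q_{jk}(1-x)x^{i-i'-1}(c_{i'}-xc_{i'-1})$. Here $(1-x)x^{i-i'-1}\le1/(i-i')$, and
\[0\le c_{i'}-xc_{i'-1}=\frac{(1-x)+x(xy)^{i'-1}(1-y)}s\le\frac{1-xy}s\le\min(\tau,1/s).\]
The case $i<i'$ follows by taking adjoints.
\end{proof}

\begin{lemma}\label{lem:space}
If $M$ is dominated, then $\hs{\cE M}\lesssim\rho$ and $\E_U\hs{\cE M\cE^*}^2\lesssim\rho^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:gap}, $h^\gamma\lesssim\rho$ in all cases, so the first bound follows from Lemma~\ref{lem:blocks}. In schemes (B) and (C), we use
\[\hs{\cE M\cE^*}\le\hs{\cE MA^{\gamma/2}}\|\cE A^{-\gamma/2}\|\lesssim h^\gamma\hs{\cE MA^{\gamma/2}}.\]
The last part of Lemma~\ref{lem:obs}, applied to each $MA^{\gamma/2}e_k$, gives $\E_U\hs{\cE MA^{\gamma/2}}^2\lesssim R^2$.

In scheme (A), split $M=\sum_{k,l}P_kMP_l$. By Lemma~\ref{lem:blocks}, the block $k=l=0$ contributes $\lesssim h^\gamma$. If $m=\max(k,l)\ge1$, domination gives
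\[\hs{P_kMP_l}\lesssim h^\gamma2^{-\gamma m}\min(1,4^{-m}h^2/\tau)\,c_{kl},\]
where $c_{kl}^2$ is the sum of $\max(\lambda_j,\lambda_{j'})^\gamma Q_{jj'}^2$ over the block. Note that $\sum c_{kl}^2\le2R^2$. Using $\|\cE P_k\|\|\cE P_l\|\lesssim2^{(k+l)d/2}$ and the Cauchy--Schwarz inequality,
\[\hs{\cE M\cE^*}\lesssim h^\gamma\Big(1+\sum_{m\ge1}4^{(d-\gamma)m}\min(1,4^{-m}h^2/\tau)^2\Big)^{1/2}.\]
Recall that $\tau\ge\rho_N^2$. If $\gamma>d$, the sum is bounded. If $\gamma=d$, it is $\lesssim\log N$. If $\gamma<d$, then $0<d-\gamma<2$ and the sum is $\lesssim\max(1,h^2/\tau)^{d-\gamma}$. In this last case,
\[\hs{\cE M\cE^*}\lesssim h^\gamma+h^d\tau^{-(d-\gamma)/2}\lesssim\rho_N+N^{-1}\rho_N^{-(d-\gamma)}=2\rho_N.\qedhere\]
\end{proof}

\begin{proposition}\label{prop:key}
Let $\bar Q=(n\tau)^{-1}\sum_{i\le n}D_i^{\otimes2}$ and $\kappa=\rho^{1-d/(2\gamma)}$. Uniformly over $\Theta$,
\[\rms{\bar Q-Q}\lesssim\tau^{1/2},\qquad\rms{\hat Q-\bar Q}\lesssim\rho+(\kappa\tau)^{1/2}.\]
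\end{proposition}
\begin{proof}
Put $\Pi^\perp=I-\Pi$ and $B=\Pi O-I=\Pi\cE-\Pi^\perp$. The rank of $\Pi$ is $\lesssim\rho^{-d/\gamma}$, so $\nuc{\Pi Y}\lesssim(\kappa/\rho)\hs Y$ for every operator $Y$. By Lemma~\ref{lem:blocks} on the mesh $\cT_\ell$,
\[\|\Pi^\perp A^{-\gamma/2}\|\lesssim\rho,\qquad\hs{\Pi^\perp A^{-\gamma/2}}^2\lesssim\sum_j\min(\rho^2,j^{-2\gamma/d})\lesssim\kappa^2.\]
For dominated $M$, this gives $\hs{\Pi^\perp M}\lesssim\rho$ and $\nuc{\Pi^\perp M}\lesssim\kappa$. Expanding $B$ and using Lemma~\ref{lem:space} for $M$ and $M^*$, we obtain
\begin{equation}\label{eq:Y}
\E_U\hs Y^2\lesssim\rho^2,\quad\E_U\nuc Y^2\lesssim\kappa^2\qquad\text{for }Y\in\{BM,\ MB^*,\ BMB^*\}.
\end{equation}

For $B_1,B_2\in\{I,B\}$, let $\Sigma(B_1,B_2)=(n\tau)^{-1}\sum_iB_1D_i\otimes B_2D_i$. Then
\[\bar Q=\Sigma(I,I),\qquad\hat Q-\bar Q=\Sigma(B,I)+\Sigma(I,B)+\Sigma(B,B).\]
By Lemma~\ref{lem:incr}, the bias of $\bar Q$ is $\lesssim\tau^{1/2}$. By the same lemma and \eqref{eq:Y}, the mean of $\hat Q-\bar Q$ given $U$ has root mean square norm $\lesssim\rho$.

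Write $C_{ii'}=\E[D_i\otimes D_{i'}]$. By Isserlis' formula, the variance of $\Sigma(B_1,B_2)$ given $U$ is
\[\frac1{(n\tau)^2}\sum_{i,i'}\Big(\tr(B_1C_{ii'}B_1^*)\tr(B_2C_{ii'}B_2^*)+\langle B_1C_{ii'}B_2^*,B_1C_{i'i}B_2^*\rangle_{\cL_2}\Big).\]
Bound each product by the product of the trace norms. By Lemma~\ref{lem:incr} and \eqref{eq:Y}, the $(i,i')$ summand has expectation $\lesssim\tau^2(1+|i-i'|)^{-2}$. If $B_1$ or $B_2$ equals $B$, there is an additional factor $\kappa\le1$. Since $n\tau\ge1/2$, the expected variance is $\lesssim\tau$ for $\Sigma(I,I)$ and $\lesssim\kappa\tau$ for the other three terms.
\end{proof}

As $\tau\le\Delta+\rho^2$, Proposition~\ref{prop:key} proves the upper bounds in Theorems~\ref{thm:fixed} and~\ref{thm:other}.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Eventually $\tau=\Delta$, and $\kappa\to0$. Hence $\hat Q-\bar Q=o_P(\Delta^{1/2})$ by Proposition~\ref{prop:key}. Now apply \cite[Theorem 4.13(A)]{PS}. For $X_0=0$ and horizon $1$, it states that $\Delta^{-1/2}(\sum_{i\le n}D_i^{\otimes2}-Q)$ converges in law to $\mathcal N(0,\Gamma)$ whenever $A$ is self-adjoint and positive definite with compact inverse, $Q$ is trace class, and $\hs{A^{\gamma/2}Q}<\infty$ for some $\gamma\ge1$. Since $n\Delta=1+O(\Delta)$, the claim follows.
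\end{proof}

\subsection{Proofs of the lower bounds in Section \ref{sec:theory}}
We use two standard facts. First, if the data laws under $Q_0$ and $Q_1$ have total variation distance at most $1/2$, every estimator has root mean square error at least $\hs{Q_1-Q_0}/4$ under one of them. Second, for a symmetric matrix $\cR$ with $\hs\cR\le1/2$,
\begin{equation}\label{eq:tv}
\mathrm{TV}\big(\mathcal N(0,I+\cR),\mathcal N(0,I)\big)\le\tfrac12\hs\cR.
\end{equation}
Indeed, the Kullback--Leibler divergence is $\frac12\sum_i(x_i-\log(1+x_i))\le\frac12\sum_ix_i^2$, where the $x_i$ are the eigenvalues of $\cR$, and Pinsker's inequality applies.

\subsubsection{The terms $\Delta^{1/2}$ and $N^{-\gamma/d}$}
\begin{lemma}\label{lem:time}
Let $(A,Q_0)\in\Theta$ with $\hs{A^{\gamma/2}Q_0}<R$ and $Q_0\succeq\mu e_1^{\otimes2}$ for some $\mu>0$. For small $\eta>0$, independent of $\Delta$, the covariance $Q_1=Q_0+\eta\mu\Delta^{1/2}e_1^{\otimes2}$ satisfies $(A,Q_1)\in\Theta$. For any sensors read at the times $i\Delta$, the data laws under $Q_0$ and $Q_1$ have total variation distance at most $\eta/2$.
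\end{lemma}
\begin{proof}
Membership in $\Theta$ follows from the triangle inequality. Under both hypotheses, $X$ has the law of $Ze_1+X'$. Here $X'$ solves \eqref{eq:spde} with covariance $Q_0-\mu e_1^{\otimes2}$, and $Z$ is an independent scalar Ornstein--Uhlenbeck process. The values $Z_{i\Delta}$ are a function of at most $1/\Delta$ independent normal innovations. The variances of these innovations under the two hypotheses have ratio $1+\eta\Delta^{1/2}$. Apply \eqref{eq:tv}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:other}]
Let $A_*$ be the positive self-adjoint operator for which $A_*^{r/2}$ has domain $H^r$ and $\|A_*^{r/2}f\|=R^{-1}\|f\|_{H^r}$. Lemma~\ref{lem:time}, with $A_*$ and a small multiple of $e_1^{\otimes2}$, gives the term $\Delta^{1/2}$.

The min--max principle, applied to $j$ disjoint bumps of width $\asymp j^{-1/d}$, shows that $\lambda_j(A_*)\lesssim j^{2/d}$. Put $\lambda_*=\lambda_{2N}(A_*)$ and $A=\max(A_*,\lambda_*)$, which satisfies \eqref{eq:class}. Let $E$ be the span of the first $2N$ eigenfunctions. Draw $w$ uniformly from the unit sphere of $E$ and set $Q=\mu w^{\otimes2}$ with $\mu=R\lambda_*^{-\gamma/2}\gtrsim N^{-\gamma/d}$. Then $(A,Q)\in\Theta$ and $X_t=Z_tw$, where the law of the scalar process $Z$ does not depend on $w$.

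Condition on the sensors. They all vanish on some $N$-dimensional subspace $E_0\subset E$. Write $w=w_0+w_1$ with $w_0\in E_0$ and $w_1\perp E_0$. Changing the sign of $w_0$ preserves the data and the law of $w$. It moves $Q$ by a squared distance of $8\mu^2\|w_0\|^2\|w_1\|^2$. Since $\|w_0\|^2$ has the $\mathrm{Beta}(N/2,N/2)$ law, the average mean square error of any estimator is at least
\[2\mu^2\,\E\big[\|w_0\|^2\|w_1\|^2\big]=\frac{\mu^2N}{2(N+1)}\ge\frac{\mu^2}4.\]
This argument applies equally to observations in continuous time.
\end{proof}

This also proves the lower bound of Theorem~\ref{thm:fixed} for $\gamma>d$, and the term $\Delta^{1/2}$ for every $\gamma$. From now on $\gamma\le d$.

\subsubsection{Key comparison result}
Given a constant $\Lambda\ge4$, define the set of scales
\[\cK=\begin{cases}\{N^{1/(d+1-\gamma)}\},&\gamma<d,\\
\{\Lambda^{2k}:k\in\mathbb N\}\cap[N^{3/5},N^{4/5}],&\gamma=d.\end{cases}\]
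Its cardinality $J$ is $1$ in the first case and $\asymp\log N$ in the second. Since $\gamma>1$ and $d\ge2$, there is $\epsilon_0>0$ such that
\begin{equation}\label{eq:scales}
N^{1/d+\epsilon_0}\le K\le N\quad\text{and}\quad K\rho_N\lesssim1\qquad(K\in\cK).
\end{equation}

\begin{proposition}\label{prop:compare}
Let $(A,Q_0)\in\Theta$ with $\hs{A^{\gamma/2}Q_0}\le R'<R$, and let $\cX\subset\bar\cD$ be finite. Suppose that there are $g,v_K\in\dot H^r$ and $G_K\in C([0,1],\dot H^r)$, $K\in\cK$, and a constant $C_1$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|g\|\ge1/C_1$, $\|A^{\gamma/2}g\|\le C_1$, and $g=Q_0^{1/2}\tilde g$ with $\|\tilde g\|\le C_1$.
\item $\|v_K\|_{L^\infty}\le C_1$, $\|v_K\|_{L^1}\le C_1NK^{-d}$, and $\|A^{\gamma/2}v_K\|\le C_1N^{1/2}K^{\gamma-d/2}$.
\item $G_K=Q_0^{1/2}\tilde G_K$ with $\tilde G_K\in C([0,1],H)$ and $\|\tilde G_K(t)\|\le C_1(1+K^2e^{-K^2t/C_1})$.
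\item For all $x\in\cX$ and $t\in[0,1]$,
\[(S(t)v_K)(x)=(S(t)g)(x)+\int_0^t\big(S(t-u)G_K(u)\big)(x)\dd u.\]
\end{enumerate}
Then for each $\varepsilon>0$ there are $c>0$ and $N_0$, depending only on $\varepsilon,C_1,\Lambda,R'$ and the standing parameters, such that the following holds for $N\ge N_0$. There is $Q_1$ with $(A,Q_1)\in\Theta$ and $\hs{Q_1-Q_0}\ge c\rho_N$ for which the two laws of the paths on $\cX$ have total variation distance at most $\varepsilon$.
\end{proposition}
\begin{proof}
Constants may depend on $C_1$ and $\Lambda$. For a small $\eta>0$, put
\[Q_1=Q_0+\delta\sum_{K\in\cK}\big(v_K^{\otimes2}-g^{\otimes2}\big),\qquad\delta=\eta\rho_N/J.\]

\emph{Step 1: separation and regularity.} By (i), $g^{\otimes2}\preceq C_1^2Q_0$, so $Q_1\succeq0$ for large $N$. By (ii) and \eqref{eq:scales}, $\|v_K\|^2\lesssim N^{-d\epsilon_0}$. Hence, for large $N$,
\[\hs{Q_1-Q_0}\ge\eta\rho_N\big(\|g\|^2-\max_K\|v_K\|^2\big)\ge\frac{\eta\rho_N}{2C_1^2}.\]
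For $K\le K'$ we have $|\langle v_K,v_{K'}\rangle|\le\|v_K\|_{L^\infty}\|v_{K'}\|_{L^1}\lesssim N(K')^{-d}$. Therefore
\begin{align*}
\Big\|A^{\gamma/2}\sum_Kv_K^{\otimes2}\Big\|_{\cL_2}^2&=\sum_{K,K'}\langle A^{\gamma/2}v_K,A^{\gamma/2}v_{K'}\rangle\langle v_K,v_{K'}\rangle\\
&\lesssim N^2\sum_{K\le K'}(KK')^{\gamma-d/2}(K')^{-d}.
\end{align*}
If $\gamma<d$, the right-hand side is $N^2K^{2\gamma-2d}=\rho_N^{-2}$. If $\gamma=d$, it is $N^2\sum_{K\le K'}(K/K')^{d/2}\lesssim N^2J\asymp(J/\rho_N)^2$. In both cases $\hs{A^{\gamma/2}(Q_1-Q_0)}\lesssim\eta$, so $(A,Q_1)\in\Theta$ for small $\eta$.

\emph{Step 2: total variation.} Let $\mathcal H=L^2([0,1],H)$ and $\psi_{t,x}=Q_0^{1/2}\varphi_{t,x}\in\mathcal H$. Define $\cG_0,\cG_K:\mathcal H\to L^2[0,1]$ by
\[(\cG_0\psi)(s)=\langle\tilde g,\psi(s)\rangle,\qquad(\cG_K\psi)(s)=\int_0^{1-s}\langle\tilde G_K(u),\psi(s+u)\rangle\dd u.\]
Then $\|\cG_0\|\le C_1$. By Young's inequality and (iii), $\|\cG_K\|\le\int_0^1\|\tilde G_K(u)\|\dd u\lesssim1$. As $\cG_K$ is an integral operator, we also have $\hs{\cG_K}^2\le\int_0^1\|\tilde G_K(u)\|^2\dd u\lesssim K^2$.

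For $x\in\cX$, property (iv) at time $t-s$ shows that
\[\langle g,\varphi_{t,x}(\cdot)\rangle=\cG_0\psi_{t,x},\qquad\langle v_K,\varphi_{t,x}(\cdot)\rangle=(\cG_0+\cG_K)\psi_{t,x}.\]
By \eqref{eq:cov}, the covariance of $X_t(x)$ and $X_{t'}(x')$, for $x,x'\in\cX$, is thus $\langle\psi_{t,x},\psi_{t',x'}\rangle_{\mathcal H}$ under $Q_0$. Under $Q_1$ it is $\langle(I+\cR)\psi_{t,x},\psi_{t',x'}\rangle_{\mathcal H}$, where
\[\cR=\delta\sum_{K\in\cK}\big(\cG_0^*\cG_K+\cG_K^*\cG_0+\cG_K^*\cG_K\big).\]
The terms $\cG_0^*\cG_0$, which are not Hilbert--Schmidt, have cancelled. By \eqref{eq:scales},
\[\hs\cR\lesssim\delta\sum_KK\le\eta\rho_N\max\cK\lesssim\eta.\]
Take finitely many pairs $(t,x)$, and let $P$ project onto the span of the corresponding $\psi_{t,x}$. The two laws of these observations are the images, under one linear map, of $\mathcal N(0,I)$ and $\mathcal N(0,I+P\cR P)$ on that span. By \eqref{eq:tv}, their distance is $\lesssim\eta$, uniformly in the pairs. Choose $\eta$ small.
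\end{proof}

\subsubsection{Arbitrary sensors}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
It remains to obtain $\rho_N$ for $\gamma\le d$. Enlarge $\cX$ to $\cX'$ by adding $N$ points of a grid with spacing $\asymp N^{-1/d}$ in a fixed cube compactly contained in $\cD$. Write $\operatorname{dist}$ for the distance to $\cX'$. For $s>0$, let $\chi_s$ be the indicator function of $\{\operatorname{dist}<2s\}$, mollified at scale $s$ and restricted to $\cD$. Then $0\le\chi_s\le1$, $\chi_s=1$ on $\{\operatorname{dist}<s\}$, $\chi_s=0$ on $\{\operatorname{dist}\ge3s\}$, and derivatives of order $k$ are $O(s^{-k})$. Thanks to the added points,
\[c_2Ns^d\le\int_\cD\chi_s\le C_2Ns^d\]
for all $s$ below a small multiple of $N^{-1/d}$, with constants independent of $\cX$.

Fix $\Lambda\ge4$ with $c_2\Lambda^d\ge2C_2$. For $K\in\cK$ and large $N$, put
\[v_K=\frac{\chi_{1/K}-\theta_K\chi_{\Lambda/K}}{1-\theta_K},\qquad\theta_K=\frac{\int_\cD\chi_{1/K}}{\int_\cD\chi_{\Lambda/K}}\le\frac12.\]
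Then $\int_\cD v_K=0$, $v_K=1$ on $\{\operatorname{dist}<1/K\}$, and $v_K=0$ on $\{\operatorname{dist}\ge3\Lambda/K\}$. Moreover,
\[\|v_K\|_{L^\infty}\lesssim1,\qquad\|v_K\|_{L^1}\asymp\|v_K\|^2\asymp NK^{-d},\qquad\|v_K\|_{H^r}\lesssim K^r\|v_K\|.\]
If $K'>K$ in $\cK$, then $K'\ge\Lambda^2K$, so $v_K=1$ near the support of $v_{K'}$. It follows that the constant function $g=1$ and the $v_K$ are mutually orthogonal, both in $H$ and in $H^r$. Let $E$ be their span.

Define $A_0$ on $E$ by $A_0g=g$ and $A_0v_K=K^2v_K$. On the orthogonal complement $E^\perp$ in $H$, let $A_0^r$ be the operator associated with the closed form $\|f\|_{H^r}^2$ on $H^r\cap E^\perp$. This form is densely defined because $E\subset H^r$. The inequality $\|f\|_{H^r}\lesssim\|A_0^{r/2}f\|$ holds on $E$ by orthogonality and on $E^\perp$ by definition. Hence it holds on the whole domain of $A_0^{r/2}$. So $A=c_*A_0$ satisfies \eqref{eq:class} for a constant $c_*$ independent of $N$ and $\cX$.

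Let $Q_0=\mu g^{\otimes2}$, where the constant $\mu>0$ is such that $\hs{A^{\gamma/2}Q_0}=R/2$. Put $G_K(t)=c_*(1-K^2)e^{-c_*K^2t}g$. Properties (i)--(iii) of Proposition~\ref{prop:compare} are immediate. Finally,
\[S(t)v_K=e^{-c_*K^2t}v_K,\qquad S(t)g+\int_0^tS(t-u)G_K(u)\dd u=e^{-c_*K^2t}g.\]
Since $v_K=g$ on $\cX$, property (iv) holds. The proposition with $\varepsilon=1/2$ completes the proof.
\end{proof}

\subsubsection{A known differential operator}
\begin{proof}[Proof of Theorem~\ref{thm:known}]
We verify the hypotheses of Proposition~\ref{prop:compare} with $\Lambda=4$. Constants may depend on the objects fixed in Assumption~\ref{ass:local}, but not on $N$, $K$ or $\cX$.

Fix an integer $m\ge\max(\sigma,r)$. Then $A^{-2m}\preceq CQ_0$ for some $C$. By Douglas' lemma \cite{D66}, $A^{-m}=Q_0^{1/2}Y$ for a bounded operator $Y$. As $A$ maps $C_c^\infty(\cB)$ into itself, every $f\in C_c^\infty(\cB)$ satisfies
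\begin{equation}\label{eq:CM}
f=Q_0^{1/2}\tilde f,\qquad\tilde f:=YA^mf,\qquad\|\tilde f\|\lesssim\|f\|_{C^{2m}}.
\end{equation}
Any fixed nonzero $g\in C_c^\infty(\cB)$ therefore satisfies (i).

\emph{Step 1: an approximate solution concentrated at one point.} We use the classical symbol expansion for parabolic equations (cf.\ \cite{G71}). Let $a(x,\xi)=\sum a_{pq}(x)\xi_p\xi_q$. For $z\in\R^d$ and a smooth function $b$ with compact support in $\cB$,
\[A\big(e^{\mathrm iK\xi\cdot(x-z)}b\big)=e^{\mathrm iK\xi\cdot(x-z)}\big(K^2a(x,\xi)b+KL_\xi b+Ab\big),\]
where $L_\xi=-2\mathrm i\sum a_{pq}\xi_p\partial_q+\mathrm i\sum a_p\xi_p$. Choose a real, even $\Phi\in C_c^\infty(\{1<|\xi|<2\})$ with $\int\Phi=1$. Define $b_k(s,x,\xi)$ by $b_{-1}=0$, $b_0=e^{-sa(x,\xi)}g(x)\Phi(\xi)$, and
\[(\partial_s+a)b_k=-L_\xi b_{k-1}-Ab_{k-2},\qquad b_k|_{s=0}=0\qquad(k\ge1).\]
By induction, $b_k$ is $e^{-sa}$ times a polynomial in $s$ whose coefficients are smooth and supported in $\operatorname{supp}g\times\operatorname{supp}\Phi$. On this set $a\ge2c_1$ for some $c_1>0$. Thus every derivative of $b_k$ is $O(e^{-c_1s})$. Put
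\[w(s,x,y)=\operatorname{Re}\int e^{\mathrm iy\cdot\xi}\sum_{k=0}^{2m+1}K^{-k}b_k(s,x,\xi)\dd\xi,\qquad w_z(t,x)=w\big(K^2t,x,K(x-z)\big).\]
Integration by parts in $\xi$ shows that, for every $p$ and uniformly in $K\ge1$,
\begin{equation}\label{eq:decay}
\text{each derivative of }w\text{ is }O\big(e^{-c_1s}(1+|y|)^{-p}\big).
\end{equation}
By the recursion, $(\partial_t+A)w_z$ is the real part of
\[K^{-2m}\int e^{\mathrm iK\xi\cdot(x-z)}\big(L_\xi b_{2m+1}+Ab_{2m}+K^{-1}Ab_{2m+1}\big)(K^2t,x,\xi)\dd\xi.\]
Each $x$-derivative costs at most a factor of order $K$, so $\|(\partial_t+A)w_z(t)\|_{C^{2m}}\lesssim1$.

\emph{Step 2: one copy at each sensor.} Let $h_0=c_0N^{-1/d}$. Fix a smooth $\chi$ with $\chi(y)=1$ for $|y|\le1/4$ and $\chi(y)=0$ for $|y|\ge1/3$, and put $\chi_z(x)=\chi((x-z)/h_0)$. For $z\in\cX\cap\cB$, these functions have disjoint supports by Assumption~\ref{ass:local}(C). Define
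\[V(t)=\sum_{z\in\cX\cap\cB}\chi_zw_z(t),\qquad v_K=V(0),\qquad F(t,x)=w(K^2t,x,0).\]
All three are supported in $\operatorname{supp}g$, and $F(0)=g$. We have
\begin{equation}\label{eq:match}
V(t,x)=F(t,x)\qquad\text{for all }x\in\cX,\ t\in[0,1].
\end{equation}
Indeed, at a sensor $x\in\cB$ only the term $z=x$ contributes, and outside $\cB$ both sides vanish.

By \eqref{eq:scales}, $Kh_0\gtrsim K^{\epsilon_0}$. In particular, a derivative of $\chi_z$ costs at most a factor of order $K$. By \eqref{eq:decay}, each derivative of $v_K$ of order $k$ is $O(K^k(1+K|x-z|)^{-d-1})$ on the support of $\chi_z$. There are at most $N$ such supports, so
\[\|v_K\|_{L^\infty}\lesssim1,\qquad\|v_K\|_{L^1}\lesssim NK^{-d},\qquad\|v_K\|_{H^k}\lesssim N^{1/2}K^{k-d/2}.\]
Since $\|A^{\gamma/2}v_K\|\le\|v_K\|^{1-\gamma/4}\|A^2v_K\|^{\gamma/4}$ and $\|A^2v_K\|\lesssim\|v_K\|_{H^4}$, property (ii) follows.

\emph{Step 3: the residual.} Let
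\[\Psi=(\partial_t+A)V=\sum_z\big(\chi_z(\partial_t+A)w_z+[A,\chi_z]w_z\big).\]
The commutator is supported where $|x-z|\ge h_0/4$. So are all terms in which a derivative falls on $\chi_z$. By \eqref{eq:decay}, these terms and their derivatives up to order $2m$ are $O(K^{2m+2}(Kh_0)^{-p})$, which is $O(1)$ for large $p$. The remaining terms are $O(1)$ by Step 1. As the supports are disjoint, $\|\Psi(t)\|_{C^{2m}}\lesssim1$. Set
\[G_K=(\partial_t+A)F-\Psi.\]
By \eqref{eq:decay}, $\|G_K(t)\|_{C^{2m}}\lesssim1+K^2e^{-c_1K^2t}$, and \eqref{eq:CM} gives (iii).

Both $V$ and $F$ are continuously differentiable paths in every $\dot H^k$. Duhamel's formula, applied to $V-F$, gives
\[V(t)-F(t)=S(t)v_K-S(t)g-\int_0^tS(t-u)G_K(u)\dd u\]
in $\dot H^r$. Evaluating at $x\in\cX$ and using \eqref{eq:match} yields (iv).

Proposition~\ref{prop:compare} now provides $Q_1$. The bound on the risk follows from this and from Lemma~\ref{lem:time}, which applies because $Q_0\succeq c_0\lambda_1^{-\sigma}e_1^{\otimes2}$.
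\end{proof}

\subsection{Proofs of Section \ref{sec:tests}}
\begin{proof}[Proof of Theorem~\ref{thm:test}]
Part (A) follows from the upper bound in Theorem~\ref{thm:fixed} and Markov's inequality.

For (B), let $(f_i)$ be an eigenbasis of $Q_0$. The operator $\Gamma$ vanishes on antisymmetric operators and has eigenvalue $2\mu_i\mu_j$ on $f_i\otimes f_j+f_j\otimes f_i$, $j\le i$. The claim follows from Theorem~\ref{thm:clt} and the continuous mapping theorem.

For (C), take $Q_1$ from Theorem~\ref{thm:known} if $\rho_N\ge\Delta^{1/2}$, and from Lemma~\ref{lem:time} otherwise. In both cases $\hs{Q_1-Q_0}\ge c\omega$, and the data laws have total variation distance at most $\varepsilon$. This distance bounds the difference between the two rejection probabilities of any test.
\end{proof}

\end{document}
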